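# The exact consistency region of data-adaptive change-point isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAIS algorithm of Anastasiou and Loizidou searches for a change-point in intervals that expand around the largest difference in the data. Its consistency has been proved under an assumption on where these random starting points fall. In this paper, we remove the assumption and determine when the algorithm is consistent, for piecewise-constant and for continuous, piecewise-linear signals. For jumps of fixed size in a sequence of length $T$, uniform consistency holds if and only if the minimum spacing is of larger order than $\sqrt{T\log T}$, although order $\log T$ suffices for other methods. At the critical spacing, the number of missed change-points has a Poisson limit, whose mean we identify. For changes of order $\sqrt{\log T}$, we obtain an explicit phase boundary, which is discontinuous. The loss is caused by discarding the detection interval: two variants that avoid it attain the usual rates for every choice of starting points.

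## 1 Introduction

Multiple change-point detection asks for the number and the positions of abrupt changes in an ordered data sequence. We consider the offline problem in the model

$$X_t=f_t+\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where the $\epsilon_t$ are independent $\mathcal N(0,1)$ variables. The signal is either piecewise-constant ($p=0$) or continuous and piecewise-linear ($p=1$). Its change-points are at least $\delta$ apart, and its changes, in level or in slope, have magnitude at least $\Delta$.

Among optimization-based methods for $p=0$, penalized least squares is consistent when $\delta\Delta^2$ is sufficiently large relative to $\log T$, and this order cannot be improved in general [13, 14]. Among methods based on a contrast function, Narrowest-Over-Threshold [4] and Isolate-Detect (ID) [1] require only

$$\delta^{2p+1}\Delta^2\ge K\log T\tag{2}$$

for a large constant $K$. Both ID and the pseudo-sequential procedure of [6] examine intervals that grow from a fixed end-point.

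Anastasiou and Loizidou [2] proposed to let the data choose the starting point. Their algorithm, DAIS, expands an interval on both sides of the largest absolute difference. After a detection, it discards that interval and restarts on the two remaining pieces. They prove consistency under (2) and a further Assumption (A1), which says that no starting point falls in a central portion of a segment.

Assumption (A1) restricts the noise as well as the signal, and it must hold in every recursive call. The calculations offered in its support in [2] concern a single call. It is therefore natural to ask for which signals DAIS is consistent when nothing is assumed about its starting points. To our knowledge, this has not been studied. We give three results.

1. Theorem 1 bounds the worst-case probability of failure from above and below by the same explicit quantity. This yields a necessary and sufficient condition for consistency, which can be polynomially stronger than (2), and a phase diagram.
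2. Theorem 2 gives the limit law of the number of missed change-points at the critical spacing.
3. Theorem 3 shows that two variants are consistent for arbitrary starting points. One is the variant that [2] recommends in practice but does not analyze.

Phase diagrams for change-point recovery appear in [9], where they describe the minimax Hamming error for randomly placed jumps. Recovery by thresholding consecutive differences is discussed in [10]. Our diagram is different because the differences only decide the order of the search. That order leads to a process resembling Rényi's parking problem [11], and we use the shielding idea familiar from random sequential adsorption [5]. The second search in one of our variants is in the spirit of the two-stage search of Narrowest Significance Pursuit [7].

Section 2 describes the algorithm and the way in which it loses change-points. Section 3 states the main results, Section 4 treats the variants, and Section 5 concludes. All proofs are in the appendices.

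## 2 Methodology

### 2.1 Simple example

Take $T=300$ and a noiseless signal with levels $0,2,0$ and change-points at $100$ and $200$. Use the CUSUM contrast with threshold $4$, and expand by one observation at a time.

- Starting from $146$, detection occurs in $[96,195]$. The second change-point is then found in $[195,300]$.
- Starting from $147$, detection occurs in $[96,197]$. The first change-point is isolated, but only four observations remain before the second change. Its contrast never exceeds $3.93$, so it is missed.
- Starting from $150$, detection occurs in $[96,203]$. The second change-point is discarded with the interval.

Only a few starting points are harmful. However, every segment between two change-points has some, and the risk accumulates over the segments.

### 2.2 The algorithm

Let $h_r(t)=\mathbf 1\{t>r\}$ if $p=0$, and $h_r(t)=(t-r)_+$ if $p=1$. The signal is a polynomial of degree at most $p$ plus $\sum_{j=1}^N\theta_jh_{r_j}$. Put $\Delta_j=|\theta_j|$, $r_0=0$ and $r_{N+1}=T$. The class $\mathcal F_T(\delta,\Delta)$ consists of the signals with $r_{j+1}-r_j\ge\delta$ and $\Delta_j\ge\Delta$ for all $j$. Both $\delta$ and $\Delta$ may depend on $T$.

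We say that $I=[s,e]$ *contains the site* $b$ if $s+p\le b<e$. The left and right *arms* of $b$ in $I$ are the positive integers $b-s+1-p$ and $e-b$. Let $\phi_I^b$ be the residual of $h_b$ on $I$ after projection on the polynomials of degree at most $p$, normalized to unit length and extended by zero. The contrast is
$$C_I^b(X)=|\langle X,\phi_I^b\rangle|.$$
This is the absolute CUSUM for $p=0$, and the contrast of [4] for $p=1$.

The standardized differences are
$$Y_t=\frac{X_{t+1}-X_t}{\sqrt v},\ \ v=2\quad(p=0),\qquad Y_t=\frac{X_{t+1}-2X_t+X_{t-1}}{\sqrt v},\ \ v=6\quad(p=1).$$
They have unit variance, mean $\theta_j/\sqrt v$ at $r_j$, and mean zero elsewhere. They are 2-dependent, and the correlation of distinct differences is at most $2/3$ in modulus.

Fix an integer $\lambda\ge1$ and a threshold $\zeta=C\sqrt{\log T}$. A *search* in $[s,e]$ from $d$ examines, in order, the intervals
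$$[d-m\lambda,\ d+k\lambda-1]\cap[s,e],\qquad (m,k)=(0,1),(1,1),(1,2),(2,2),\dots$$
It stops at the first interval $I=[s^*,e^*]$ with $\max_bC_I^b(X)>\zeta$, called the *detection interval*, and returns the maximizing $b$. If there is no such interval, it returns nothing.

A *call* of DAIS on $[s,e]$ stops if $e-s<3$. Otherwise it finds the contained site $a$ that maximizes $|Y_a|$, called the *anchor*, and searches from $d=a-p$. After a detection, it records $b$ and makes two child calls, on $[s,s^*]$ and $[e^*,e]$. The first call is on $[1,T]$. This is Algorithm 1 of [2].

### 2.3 Location of the largest difference and the loss of a change-point

Every examined interval $[s^*,e^*]$ is almost symmetric about $d$ unless it is truncated:
$$e^*<e\ \Rightarrow\ s^*+e^*\ge2d-1,\qquad s^*>s\ \Rightarrow\ s^*+e^*\le 2d+\lambda-1.\tag{3}$$
If it has more than $4\lambda$ points, it contains the anchor. Define
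$$\gamma=p+\tfrac12,\qquad w_j=(\zeta/\Delta_j)^{1/\gamma},\qquad w=\max\{1,(\zeta/\Delta)^{1/\gamma}\}.$$
Informally, a search must pass $r_j$ by about $w_j$ observations before it detects. By (3), an anchor within about $w$ of the midpoint of a segment then endangers the change-point at the other end.

Such an anchor must exceed about $\delta$ centered differences, as well as the differences at both ends of the segment. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. With $\mu=\Delta/\sqrt v$ and $\bar\Phi(z)=1/\delta$, this suggests the quantities
$$\Pi_T=\int_z^\infty\varphi(x)\,\Phi(x-\mu)^2\,dx,\qquad R_T=\frac{T}{\delta}\,w\,\Pi_T.\tag{4}$$
The next section shows that $R_T$ governs the probability of failure.

## 3 Theory

We fix $C>\sqrt2$ and $0<\kappa<1-\sqrt2/C$. The default constants of [2], $C=1.7$ for $p=0$ and $C=2.1$ for $p=1$, are allowed. Positive constants $c,K_0,K_1,K_2$ depend only on $p,\lambda,C,\kappa$. Our standing assumption is

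**(S)** $\quad K_0w\le\delta\le T/4$.

The first inequality is (2), together with the requirement that $\delta$ exceed a constant. With the estimates sorted, define
$$\mathcal S_T=\{\hat N=N,\ \ |\hat r_j-r_j|\le K_1w_j\text{ for all }j\}.$$
The localization rates in $\mathcal S_T$ are those of Theorems 1 and 2 of [2]. We call DAIS *uniformly consistent* if $\inf_{f\in\mathcal F_T(\delta,\Delta)}\mathbb P(\mathcal S_T)\to1$.

### 3.1 Probability of failure

**Theorem 1.** *There are constants $c,K_0,K_1,K_2$ such that, under (S) and for sufficiently large $T$, the following hold.*

*(i) For every $f\in\mathcal F_T(\delta,\Delta)$,*
$$\mathbb P(\mathcal S_T^c)\le K_2R_T+T^{-c}.$$

*(ii) If $\Delta\le\kappa\zeta$, there is an $f\in\mathcal F_T(\delta,\Delta)$ with equally spaced change-points such that*
$$\mathbb P(N-\hat N\ge cR_T)\ge1-e^{-cR_T}-T^{-c}.$$

**Corollary 1.** *Assume (S).*

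*(i) If $\Delta=o(\sqrt{\log T})$, then DAIS is uniformly consistent if and only if*
$$\frac{\delta^{2p+1}\Delta^2}{(T/\delta)^{2p+1}\log T}\to\infty.$$

*(ii) If $C>\sqrt2+\sqrt{3v}$, then, with no restriction on $\Delta$, DAIS is uniformly consistent if and only if $R_T\to0$.*

For equally spaced change-points, DAIS thus pays a factor $N$ over (2) when $p=0$, and a factor $N^3$ when $p=1$. For fixed $\Delta$, the critical spacings are $T^{1/2}(\log T)^{1/2}$ and $T^{1/2}(\log T)^{1/6}$, respectively. If $\Delta$ is fixed and $\delta$ is a large constant multiple of $w$, a positive fraction of the change-points is lost.

The bound on $C$ in part (ii) is about $3.9$ for $p=0$ and $5.7$ for $p=1$. The constants used in the proofs of [2] satisfy it. Our results do not contradict those proofs, which apply on the event that (A1) holds. They show that this event can have vanishing probability.

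### 3.2 Phase diagram

The largest difference becomes informative when $\Delta$ is of order $\sqrt{\log T}$.

**Corollary 2.** *Let $C>\sqrt2+\sqrt{3v}$, $\delta=T^\beta$ and $\Delta^2=2vq\log T$, where $q>0$ and $\beta\in(0,1)\setminus\{1/2\}$. Put*
$$q^*(\beta)=\begin{cases}\tfrac32(1-\beta),&0<\beta\le2/5,\\[2pt] \big(\sqrt\beta+\sqrt{1/2-\beta}\big)^2,&2/5<\beta<1/2,\\[2pt] 0,&1/2<\beta<1.\end{cases}$$
*If $q>q^*(\beta)$, DAIS is uniformly consistent. If $q<q^*(\beta)$, then $\mathbb P(\hat N<N)\to1$ for a sequence of signals in $\mathcal F_T(\delta,\Delta)$.*

The boundary jumps from $1/2$ to $0$ at $\beta=1/2$. For comparison, separating all change-point differences from all others by a threshold calls for $q>(1+\sqrt{1-\beta})^2$; see [10] for $p=0$. DAIS needs less because a spurious difference is harmful only when it is central and exceeds the differences at both ends of its segment.

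### 3.3 Number of change-points lost at the critical spacing

Let $Q$ be the bounded solution on $[0,\infty)$ of
$$Q(u)=e^{-u}+\int_0^ue^{-y}Q(y)\,\frac{1-e^{-(u-y)}}{2(u-y)}\,dy.\tag{5}$$
It exists and is unique, since the right-hand side is a contraction with constant $1/2$ in the supremum norm. Set
$$\vartheta=\int_0^\infty e^{-u}Q(u)^2\,du,\qquad w_*=\{(2p+1)\zeta^2/\Delta^2\}^{1/(2p+1)}.$$
A rough quadrature, not used in the proofs, gives $\vartheta\approx0.47$.

**Theorem 2.** *Fix $\Delta>0$. Let $T=(N+1)\delta$, $r_j=j\delta$ and $|\theta_j|=\Delta$, with arbitrary signs. If $Nw_*/\delta\to\tau\in(0,\infty)$, then*
$$N-\hat N\ \xrightarrow{\ d\ }\ \mathrm{Poisson}(2\vartheta\tau).$$
*In particular, $\mathbb P(\hat N=N)\to e^{-2\vartheta\tau}$.*

The harmful window in each segment has length about $2w_*$. The constant $\vartheta$ is the limiting probability that both ends of a segment are still undetected when its first anchor is used. It does not depend on $p$, $\lambda$, $C$ or $\Delta$.

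## 4 DAIS variants

We consider two changes to a call.

**Re-centering.** When the search returns $b$, search again in $[s,e]$ from $d=b$. Use the estimate and the detection interval of this second search.

**Splitting.** When the search returns $b$, record it and restart on $[s,b]$ and $[b+1,e]$. Restarting at the estimate is the modification used in the simulations of [2].

**Theorem 3.** *Let the starting point of each call be chosen in $[s,e]$ by an arbitrary rule, which may depend on all the data. Under (S) and for sufficiently large $T$,*
$$\inf_{f\in\mathcal F_T(\delta,\Delta)}\mathbb P(\mathcal S_T)\ge1-T^{-c}$$
*for re-centering with any $C>\sqrt2$, and for splitting with any $C\ge C_0$, where $C_0$ depends only on $\lambda$.*

The first detection interval of a call need not isolate a change-point. This matters for $p=1$, where the contrast on an interval with two change-points can peak far from both [4]. The recent LABS method [8] addresses that difficulty by a look-ahead step, with theory for a fixed number of change-points. Lemma 3 below shows that the difficulty does not arise at the first threshold crossing of an expanding interval.

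## 5 Conclusions

The version of DAIS analyzed in [2] and the version recommended there have polynomially different consistency regions. The former loses change-points at a rate governed by $R_T$. The latter, with a large enough threshold constant, needs no assumption on its starting points. Re-centering gives the same guarantee at the default thresholds.

Our results are asymptotic, and the constants in the bounds have not been optimized. Two cases remain open: the exact boundary when $C\le\sqrt2+\sqrt{3v}$ and $\Delta>\kappa\zeta$, and the smallest threshold constant for which splitting is consistent.

## Appendix A. Preliminary lemmas

Put $M=144w+\lambda$. We take $K_0$ as large as needed, so that $\delta$ is large and $M/\delta$ is small. "Polynomial" means a polynomial of degree at most $p$. Parts (b) and (d) of the first lemma are close to Lemmas 4, 5 and 7 of [4].

**Lemma 1.** *Let $I=[s,e]$ contain $r$ and $b$. Let $\eta$ be the shorter arm of $r$, and put $\rho=|b-r|$ and $G(b)=|\langle h_r,\phi_I^b\rangle|$.*

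*(a) If $J$ is $[s,b]$ or $[b+1,e]$, then $|\phi_I^b(t)|\le2\|\phi_I^b\mathbf 1_J\|/\sqrt{|J|}$ for $t\in J$.*

*(b) $\eta^{2\gamma}/24\le G(r)^2\le\eta^{2\gamma}$, and $0\le\sum_{i=1}^\eta i^{2p}-G(r)^2\le4\eta^{2p+2}/|I|$.*

*(c) $G(b)\le2\eta^\gamma\sqrt{\eta/\rho}$.*

*(d) $G(r)^2-G(b)^2\ge\min(\rho,\eta)^{2\gamma}/24$.*

*Proof.* The leverages of a linear regression on $n$ equally spaced points are at most $4/n$. This gives (a).

Up to sign and a polynomial, $h_r$ equals on $I$ a vector $g$ that is supported on the shorter arm and has nonzero entries $1^p,\dots,\eta^p$. The number $G(r)$ is its distance from the polynomials. By the leverage bound, its projection on them has norm at most $2\|g\|_1/\sqrt{|I|}$. This proves (b), apart from its first inequality.

If $\rho\le\eta$, then (c) follows from $G(b)\le G(r)$. Otherwise $g$ is supported in one of the pieces $J$, with $|J|\ge\rho$, and (a) gives (c).

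The left side of (d) is the squared distance from $h_r$ to the span of $h_b$ and the polynomials. Restrict to the subinterval in which both arms of $r$ equal $m=\min(\rho,\eta)$. There $h_b$ is a polynomial. The squared distance from $h_r$ to the polynomials on this subinterval is
$$\frac m2\quad(p=0),\qquad \frac{m(m+1)(m^2+m+1)}{12(2m+1)}\quad(p=1).$$
Both are at least $m^{2\gamma}/24$. This proves (d). The same restriction with $m=\eta$ completes (b). ∎

The next lemma is a form of the familiar $\sqrt{2\log T}$ bound for scan statistics. Finer approximations for $p=0$ are given in [6].

**Lemma 2.** *For fixed $x>0$, uniformly in $b$,*
$$\mathbb P\big(\max_IC_I^b(\epsilon)>x\sqrt{\log T}\big)\le T^{-x^2/2+o(1)}.$$

*Proof.* Put $\alpha=(\log T)^{-2}$. Shorten each of $[s,b]$ and $[b+1,e]$ at its outer end to the largest possible length of the form $\lceil(1+\alpha)^i\rceil$. Let $\phi'$ be the corresponding truncation of $\phi_I^b$.

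By Lemma 1(a), $\|\phi_I^b-\phi'\|^2\le4\alpha$. Hence $|\langle\epsilon,\phi_I^b-\phi'\rangle|\le1$ for all $I$, except with probability at most $2T^2e^{-1/(8\alpha)}$. Each $\phi'$ has norm at most one and lies in one of $O(\log^6T)$ spaces of dimension at most four. A union bound using $\mathbb P(\chi_4^2>y^2)=(1+y^2/2)e^{-y^2/2}$ finishes the proof. ∎

Put $\nu=(1-\kappa)\zeta$ and $\Omega=\{\max_{I,b}C_I^b(\epsilon)\le\nu\}$. Lemma 2 gives $\mathbb P(\Omega^c)\le T^{-c}$. All deterministic arguments below are made on $\Omega$.

If $I$ contains $r_j$, write $\eta_j$ for its shorter arm, and call $E_j=\Delta_j\eta_j^\gamma$ its *energy* in $I$.

**Lemma 3.** *Consider a search in any interval $[s,e]$, from any starting point.*

*(a) In every examined interval, each contained change-point has $\eta_j\le144w_j+\lambda\le M$. In particular, detection occurs if some change-point has both arms greater than $M$ in $[s,e]$.*

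*(b) If $b$ is returned, the detection interval contains a change-point $r_j$ with $E_j\ge\kappa\zeta/2$ and $|b-r_j|\le K_1w_j$.*

*(c) If $C\ge C_0$ and $\kappa=1-2/C$, then also $\Delta_j|b-r_j|^\gamma<\kappa\zeta/2$.*

*Proof.* Put $\alpha=\sqrt{M/\delta}$.

(a) The bound holds in the first interval, which has at most $\lambda$ points. Suppose it holds in $I$. Then $I$ contains at most two change-points, at most one near each end. If it contains any, let $E$ be the largest energy. Lemma 1(b) and (c) give
$$\max_bC_I^b(f)\ge E/\sqrt{24}-2\alpha E\ge E/6.\tag{6}$$
If there is no detection in $I$, then $E\le6(\zeta+\nu)\le12\zeta$, so each $\eta_j\le144w_j$. The next step increases an arm by at most $\lambda$, and any newly contained change-point has an arm of at most $\lambda$. This proves (a) by induction.

(b) In the detection interval, $F:=C_I^b(f)>\kappa\zeta$, so $I$ contains a change-point. By (6), $F\ge E/6-2\nu$, and therefore $E\le18F/\kappa$. Some contained change-point $r_j$ satisfies $\Delta_j|\langle h_{r_j},\phi_I^b\rangle|\ge F/2$. Thus $E_j\ge\kappa\zeta/2$ and $E_j\ge\kappa E/36$. With $\rho=|b-r_j|$, Lemma 1(c) gives $2E_j\sqrt{\eta_j/\rho}\ge F/2\ge\kappa E_j/36$, so
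$$\rho\le(72/\kappa)^2\eta_j\le\delta/2.\tag{7}$$

The other change-point, if present, contributes at most $3\alpha E$ to the contrasts at $b$ and at $r_j$. Since $C_I^b(X)\ge C_I^{r_j}(X)$, we obtain, in the notation of Lemma 1 with $r=r_j$,
$$\Delta_j\{G(r_j)-G(b)\}\le2\nu+216\alpha E_j/\kappa.$$
Multiply by $\Delta_j\{G(r_j)+G(b)\}\le2E_j$ and use Lemma 1(d). This gives
$$\min(\rho/\eta_j,1)^{2\gamma}\le48\,(2\nu/E_j+216\alpha/\kappa).\tag{8}$$

We have $\nu/E_j\le w_j^\gamma$. If $w_j\le w_0$, for a small constant $w_0=w_0(\lambda)\le1$, then the right side of (8) is below $(144+\lambda)^{-3}$, while $\eta_j\le144+\lambda$. This forces $\rho=0$. If $w_j>w_0$, then (a) and (7) give $\rho\le K_1w_j$.

(c) Now $\kappa\ge1/2$ and $\nu/E_j\le8/C$. For large $C_0$ and $K_0$, (8) gives $\rho\le\eta_j\min\{10^{-4},1/(2\lambda)\}$. Hence $\rho\le0.0144w_j+1/2$. As $\rho$ is an integer, $\rho<w_j/16$. Therefore $\Delta_j\rho^\gamma<\zeta/4\le\kappa\zeta/2$. ∎

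We say that the detection in Lemma 3(b) is *credited* to $r_j$. In DAIS, no site is contained in two detection intervals. Each change-point is therefore credited at most once, and $N-\hat N$ is the number never credited.

For $1\le j<N$, *segment $j$* is $[r_j,r_{j+1}]$. Let $m_j$ be its midpoint, and let $a_j$ maximize $|Y_t|$ over $r_j\le t\le r_{j+1}$. Given $H\in[M,\delta/4]$, a detection interval *spans* segment $j$ if its call contains $r_j$ and $r_{j+1}$, and $s^*\le r_j+H$ and $e^*\ge r_{j+1}-H$.

**Lemma 4.** *(a) If a detection spans no segment, then every change-point of the call, other than the credited one, is contained in a child call, where its new arm exceeds $H$.*

*(b) If a detection spans segment $j$, with $s<s^*$ and $e^*<e$, then its anchor is $a_j$ and $|a_j-m_j|\le2H$. The two strict inequalities are automatic if all arms of $r_j$ and $r_{j+1}$ in the call exceed $M$.*

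*Proof.* Part (a) follows by applying the definition to the two segments adjacent to the credited change-point.

In (b), an end of the segment that is contained in $[s^*,e^*]$ has an inner arm greater than $M$. By Lemma 3(a), its outer arm is at most $M$. This proves the last assertion, and shows that $s^*\ge r_j-M$ and $e^*\le r_{j+1}+M$. By (3), the anchor is within $(M+H+\lambda+3)/2\le2H$ of $m_j$. It lies in segment $j$ and maximizes $|Y_t|$ over a set that includes the segment, so it equals $a_j$. ∎

## Appendix B. Proof of Theorem 1 and its corollaries

The proof has five steps. Step 1 shows that failure requires some $a_j$ to be central, and Step 2 bounds the probability of this. Step 3 constructs a signal and local events that force a loss. Step 4 bounds their probabilities from below, and Step 5 combines them.

**Step 1.** Suppose that $|a_j-m_j|>2M$ for every $j$, and take $H=M$. In the first call, all change-points have both arms greater than $M$. By Lemma 4(b), a call with this property spans no segment. By Lemma 4(a), its children inherit the property and contain all its uncredited change-points. By Lemma 3, every call containing a change-point detects. Hence $\mathcal S_T$ holds.

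**Step 2.** Let $|t-m_j|\le2M$. Choose $k\ge\delta/4$ sites in segment $j$, at distance at least three from each other and from $t,r_j,r_{j+1}$. By independence,
$$\begin{aligned}\mathbb P(a_j=t)&\le\int_0^\infty2\varphi(x)\{1-2\bar\Phi(x)\}^k\,\Phi(x-\mu)^2\,dx\\&\le\frac{\Phi(z-\mu)^2}{k+1}+2\Pi_T\le6\Pi_T.\end{aligned}$$
Here we split the integral at $z$ and used $\Pi_T\ge\Phi(z-\mu)^2/\delta$. There are at most $(4M+1)T/\delta$ pairs $(j,t)$, which proves (i).

**Step 3.** Choose an integer $k$ with $\delta'=2k\lambda-2-p\in[\delta,\delta+2\lambda)$. Take $N=\lfloor T/\delta'\rfloor-1\ge2$, $r_j=j\delta'$ and $\theta_j=\Delta$. Put $\eta_0=(\kappa\zeta/\Delta)^{1/\gamma}\ge1$. If a detection interval contains exactly one change-point, Lemma 1 shows that both of its arms exceed $\eta_0$.

For $1\le j<N$, define
$$t_j=r_j+k\lambda,\qquad W_j=\{t_j\}\cup\{t:2|t-t_j|\le\eta_0-\lambda\}.$$
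Then $|W_j|\ge\eta_0/(\lambda+2)=\kappa^{1/\gamma}w/(\lambda+2)$. For $t\in W_j$, let $A_{j,t}$ be the event that $t$ maximizes $|Y|$ over the sites strictly between $r_{j-1}$ and $r_{j+2}$.

We claim that, on $A_{j,t}$, one of the change-points among $r_{j-1},\dots,r_{j+2}$ is never credited. Suppose otherwise. Then the detection intervals of $r_j$ and $r_{j+1}$ each contain exactly one change-point.

Consider the last call containing both $r_j$ and $r_{j+1}$. It detects, and its detection interval contains one of them, since otherwise both would pass to the same child. The anchor is either contained in that interval or within $4\lambda+1$ of the contained change-point. It therefore lies strictly between $r_{j-1}$ and $r_{j+2}$, and so equals $t$.

If $t=t_j$, step $(k,k)$ of the search is $[r_j-p,r_{j+1}+1]$. This interval contains both change-points, each with an arm equal to one. No interval of the search can then contain exactly one change-point with both arms greater than one, which is a contradiction.

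If $t\ne t_j$, use (3) and the identity $2d=2(t-t_j)+r_j+r_{j+1}+2-p$. There are two cases.

- If only $r_j$ is contained, then $e^*\le r_{j+1}<e$, and the left arm of $r_j$ is at most $2(t_j-t)\le\eta_0$.
- If only $r_{j+1}$ is contained, then $s^*\ge r_j+1-p>s$, and the right arm of $r_{j+1}$ is at most $2(t-t_j)+\lambda\le\eta_0$.

Both are contradictions, and the claim follows.

**Step 4.** Let $x\ge x_0:=\max(z,\mu/2)$. For $r\in\{r_j,r_{j+1}\}$,
$$\mathbb P(|Y_r|<x,\ |Y_r-\mu|\le5x/4)=\Phi(x-\mu)-\bar\Phi(\min\{x+\mu,5x/4\})\ge\tfrac12\Phi(x-\mu).\tag{9}$$
If $\mu\le x$, the inequality holds because $\bar\Phi(x)\le1/4$. If $x<\mu\le2x$, it holds because $\bar\Phi(5x/4)\le\bar\Phi(x)/2\le\Phi(x-\mu)/2$.

Condition on $Y_t=x$, and on values of $Y_{r_j}$ and $Y_{r_{j+1}}$ in the event (9). There are at most twelve other sites within distance two of these three. Their conditional means are at most $5x/6$ in modulus, and their conditional variances are at most one.

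The remaining differences involved in $A_{j,t}$ number at most $5\delta$, are centered, and are independent of the conditioning. Šidák's inequality [12] states that $\mathbb P(\max_i|Z_i|<x)\ge\prod_i\mathbb P(|Z_i|<x)$ for any centered Gaussian vector. The conditional probability of $A_{j,t}$ is therefore at least
$$(1-2/\delta)^{5\delta}-24\bar\Phi(z/6)\ge e^{-12}.$$

Write $g(x)=\varphi(x)\Phi(x-\mu)^2$. Mills' inequality gives $(\log g)'(x)\ge2\mu-3x$ on $[0,\mu]$. Hence $g(\mu/2+y)\ge g(\mu/2-y)$ for $0\le y\le\mu/2$, and $\int_{x_0}^\infty g\ge\Pi_T/2$. We conclude that
$$\mathbb P(A_{j,t})\ge e^{-12}\,\Pi_T/8.$$

**Step 5.** For fixed $j$, the events $A_{j,t}$ are almost surely disjoint. Their unions over $t\in W_j$, for $j\equiv1\pmod4$, are independent and concern disjoint groups of change-points. The number of these unions that occur has a mean $\Lambda$ that is at least a constant multiple of $R_T$. By Chernoff's inequality, it exceeds $\Lambda/2$ with probability at least $1-e^{-\Lambda/8}$. Together with Step 3, this proves (ii). ∎

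**Proof of Corollary 1.** We have $\tfrac14\min\{1/\delta,\bar\Phi(\mu)\}\le\Pi_T\le1/\delta$. In (i), $\bar\Phi(\mu)=T^{-o(1)}$. Thus $R_T\asymp Tw/\delta^2$ when $\delta\ge T^{1/4}$, and both quantities diverge when $\delta<T^{1/4}$. The stated condition is equivalent to $Tw/\delta^2\to0$, so Theorem 1 gives (i).

For (ii), choose $\kappa$ with $\kappa C>\sqrt{3v}$. For independent standard normal $Z_0,Z_1,Z_2$,
$$\Pi_T\le\mathbb P(2Z_0-Z_1-Z_2\ge2\mu)\le e^{-\mu^2/3}.$$
Hence $R_T\to0$ along any subsequence with $\Delta>\kappa\zeta$. Along the others, both parts of Theorem 1 apply. ∎

**Proof of Corollary 2.** Here $w\asymp1$ and $\mu^2=2q\log T$. Gaussian tail bounds in (4) give $R_T=T^{1-\beta-\psi+o(1)}$, where
$$\psi=\min_{x\ge\sqrt\beta}\{x^2+2(\sqrt q-x)_+^2\}=\begin{cases}\beta,&q\le\beta,\\ \beta+2(\sqrt q-\sqrt\beta)^2,&\beta<q\le9\beta/4,\\ 2q/3,&q>9\beta/4.\end{cases}$$
The exponent $1-\beta-\psi$ is negative for $q>q^*(\beta)$ and positive for $q<q^*(\beta)$. In the latter case, the preceding proof shows that $\Delta\le\kappa\zeta$. Theorem 1 gives both conclusions. ∎

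## Appendix C. Proof of Theorem 2

The proof has five steps. Step 1 removes some unlikely configurations. Step 2 determines how far a search passes a change-point. Step 3 identifies the losses, Step 4 expresses them through a local recursion, and Step 5 derives the limit.

We use the Chen–Stein bound [3, Theorem 2]. Suppose each indicator $\xi_i$ is independent of the family of indicators outside a neighborhood $B_i\ni i$. Then the total variation distance between $(\xi_i)$ and independent Poisson variables with the same means is at most
$$4\sum_i\Big(\sum_{k\in B_i}\mathbb E\xi_i\,\mathbb E\xi_k+\sum_{k\in B_i\setminus\{i\}}\mathbb E\xi_i\xi_k\Big).\tag{10}$$

Here $w\asymp w_*$ is a power of $\log T$, and $\delta=T^{1/2+o(1)}$. Take $H=w^2$. Put $o_j=a_j-m_j$, and call segment $j$ *marked* if $|o_j|\le2H$.

Give site $t$ the *time* $U_t=2\delta\bar\Phi(|Y_t|)$, and put $u_j=U_{a_j}$. Away from the change-points, $U_t$ is uniform on $(0,\delta)$. We execute pending calls in increasing order of the times of their anchors, which does not change the output. By Lemma 3(b), detection intervals have diverging length, so they contain their anchors.

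For fixed $u$, we have $\mathbb P(U_{r_j}\le u)\to0$. For two distinct other sites, $\mathbb P(U_t\le u,U_{t'}\le u)=o(1/\delta)$. By (10), the points $(t/\delta,U_t)$ in any fixed number of consecutive segments converge, after translation, to a Poisson process of unit intensity.

**Step 1.** Let $|t-m_j|\le2H$ and $|t'-m_k|\le2H$, with $j\ne k$. Comparison with independent sites, as in Step 2 of Appendix B, gives
$$\mathbb P(a_j=t\mid U_t=u)\le e^{-u/4},\qquad \mathbb P(a_j=t,\ a_k=t')\le16/\delta^2.\tag{11}$$
Consequently, for any event $B$ independent of $Y_t$,
$$\mathbb P(a_j=t,\ B)\le\frac1\delta\int_0^\infty\min\{e^{-u/4},\mathbb P(B)\}\,du\le\frac{8\sqrt{\mathbb P(B)}}\delta.\tag{12}$$

Fix $\omega\in(0,1/4)$ and an integer $n\ge1$. With probability $1-O(\omega)-o(1)$, the event $\Omega$ and the following statements hold.

- **(E1)** The indices of marked segments are more than $n+2$ away from each other, and from $1$ and $N$.
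- **(E2)** No $|o_j|$ lies between $(1-2\omega)w_*$ and $(1+2\omega)w_*$.
- **(E3)** If $b$ is within $K_1w$ of an end of a marked segment, then $\max_IC_I^b(\epsilon)\le\omega\zeta/8$.

The first two follow from (11) and union bounds.

For (E3), write $Y_t=\langle\epsilon,g_t\rangle$, where $g_t=\pm\phi^t_{[t-p,t+1]}$. The vector $\epsilon'=\epsilon-Y_tg_t$ is independent of $Y_t$. At the sites $b$ in question, Lemma 1(a) shows that its contrasts differ from those of $\epsilon$ by $O(|Y_t|/\sqrt\delta)$, which is $o(1)$ on $\Omega$. By Lemma 2, the probability that one of these contrasts of $\epsilon'$ exceeds $\omega\zeta/9$ is polynomially small in $T$. Apply (12) and sum over the $O(NH)$ pairs $(j,t)$. Since $NH/\delta=O(w)$, the sum tends to zero.

**Step 2.** Let an examined interval contain an end $r$ of a marked segment, with shorter arm $\eta$. We show the following.

- **(P1)** If a detection in this interval is credited to $r$, then $\eta\ge(1-\omega)w_*$.
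- **(P2)** If the longer arm of $r$ exceeds $H$, then $\eta\le(1+\omega)w_*$.

By Lemmas 1(c) and 3(a), any other change-point contributes $o(\zeta)$ to contrasts within $K_1w$ of $r$. By Lemma 1(b),
$$\Delta G(r)\le\zeta(\eta/w_*)^\gamma+o(\zeta),$$
with equality when the interval has at least $H-\lambda$ points.

If $\eta<(1-\omega)w_*$, then (E3) puts all contrasts within $K_1w$ of $r$ below $\zeta$. This proves (P1). If (P2) failed, the preceding interval would have a contrast at $r$ of at least $\zeta\{\sqrt{1+\omega}-\omega/8-o(1)\}>\zeta$, and the search would already have stopped.

**Step 3.** Call segment $j$ *contested* if a call containing both of its ends has anchor $a_j$. We prove that
$$N-\hat N=\#\{j:\ |o_j|\le w_*\text{ and segment }j\text{ is contested}\}.\tag{13}$$

We show by induction over the calls that every uncredited change-point is in one of three states.

- It is *intact* if it lies in a pending call with both arms greater than $H$.
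- It is *weakened* if it is the surviving end of a marked segment that has been contested, and lies in a pending call with one arm greater than $(1+\omega)w_*$ and the other greater than $H$.
- It is *lost* if it is an end of such a segment, and either lies in no pending call or has an arm below $(1-\omega)w_*$.

Initially all change-points are intact. By (P1), a lost change-point is never credited. By Lemma 3(a) and (P2), a call containing an intact or weakened change-point detects.

First consider a detecting call that does not contest a marked segment. Suppose its detection interval spans a segment neither of whose ends is lost. Lemma 3(a) for an intact end, and (P2) for a weakened end, show that the interval is not truncated. Lemma 4(b) then shows that the call contests a marked segment, which is a contradiction. So the detection stays more than $H$ away from the other intact or weakened change-points of the call, and their states are preserved.

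Now suppose the call contests a marked segment $j$. By (E1), both of its ends are intact. By Lemma 3(a), the detection interval passes neither end by more than $M$ and is not truncated. Put $y=r_j-s^*$ and $y'=e^*-r_{j+1}$. Then (3), (P1) and (P2) give
$$|y-y'|=2|o_j|+O(1),\qquad |\max(y,y')-w_*|\le\omega w_*+O(1).$$
By (E2), there are two cases.

- If $|o_j|\le(1-2\omega)w_*$, then $\min(y,y')\ge-(1-3\omega)w_*-O(1)$, and the uncredited end is lost.
- If $|o_j|\ge(1+2\omega)w_*$, then $\min(y,y')\le-(1+3\omega)w_*+O(1)$, and the uncredited end is weakened.

All other states are preserved. This completes the induction and proves (13).

**Step 4.** Put $x_i=(a_i-r_i)/\delta$. When $x_i<1/2$, let $u_i'$ be the earliest time in $[2a_i-r_i,r_{i+1}]$. For a given $j$, set $L_{j-n}=0$, and for $j-n\le i<j$ define
$$L_{i+1}=\begin{cases}u_i',&x_i<1/2\text{ and }L_i>u_i,\\ u_i,&\text{otherwise.}\end{cases}\tag{14}$$
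Write $V_j=L_j$. Define $V_j'$ by the mirror-image recursion on segments $j+1,\dots,j+n$.

Call $j$ *regular* if the following conditions on $j-n\le i<j$, and their mirror images, hold.

- Some $x_i$ exceeds $1/2$.
- Each $a_i$ is more than $\sqrt\delta$ away from $r_i$, $m_i$ and $r_{i+1}$.
- If $x_i<1/2$, the earliest site in $[2a_i-r_i-\sqrt\delta,r_{i+1}]$ is more than $\sqrt\delta$ away from $2a_i-r_i$ and $r_{i+1}$.

By the Poisson convergence, regularity fails with probability at most $2^{1-n}+o(1)$. It is independent of the central differences of segment $j$. By (12), all $j$ with $|o_j|\le w_*$ are regular, except with probability $O(2^{-n/2})+o(1)$.

Fix such a $j$, and consider times before $u_j$. By (E1) and Step 3, each of $r_{j-n-1},\dots,r_{j+n+2}$ is intact or credited. A detection interval containing one of them is credited to it. For $j-n\le i\le j$, we obtain three facts.

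1. A detection credited to $r_i$ has its anchor strictly between $r_{i-1}$ and $r_{i+1}$. Otherwise it would also contain a neighbor.
2. It extends at most $2M$ beyond $r_i$ on the side opposite to the anchor. If the arm on that side exceeds $M$, then the other arm is at most $M$ and is not truncated, so (3) applies.
3. Suppose $i<j$ and a call with anchor $a_i$ contains both $r_i$ and $r_{i+1}$. By Lemma 3(a) and (3), it credits the nearer one. The far end of its detection interval is within $2M$ of the reflection of that change-point in $a_i$.

We claim that, unless it has already been credited from the right, $r_i$ is credited from segment $i-1$ exactly at time $L_i$. The claim is for all $i\le j$ after the first segment with $x_i>1/2$, and concerns times before $u_j$.

For the inductive step, suppose $r_{i+1}$ is uncredited at time $u_i$. No earlier anchor lies in segment $i$. By fact 2, $a_i$ and $r_{i+1}$ are in the same pending call. By fact 1 and the inductive hypothesis, this call contains $r_i$ exactly when $L_i>u_i$.

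If the call does not contain $r_i$, or if $x_i>1/2$, then $r_{i+1}$ is credited at time $u_i$. Otherwise $r_i$ is credited. By facts 2 and 3 and regularity, the next anchor in the remainder of the segment then has time $u_i'$, and it credits $r_{i+1}$ if that point is still present. This is (14). The case $x_i>1/2$ needs no inductive hypothesis, so it starts the induction.

The same argument applies on the right. Since no anchor lies in segment $j$ before time $u_j$, that segment is contested exactly when $\min(V_j,V_j')>u_j$. By (13), except with probability $O(\omega+2^{-n/2})+o(1)$,
$$N-\hat N=\sum_{n<j<N-n}\xi_j,\qquad \xi_j=\mathbf 1\{|o_j|\le w_*,\ \min(V_j,V_j')>u_j\}.\tag{15}$$

**Step 5.** In the Poisson limit, $u_i$ is standard exponential, $x_i$ is uniform, and $u_i,x_i,L_i$ are independent. Given $u_i=y$ and $x_i=x<1/2$, the delay $u_i'-y$ is exponential with rate $1-2x$. Hence
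$$\mathbb P(L_{i+1}>u)=e^{-u}+\int_0^ue^{-y}\,\mathbb P(L_i>y)\int_0^{1/2}e^{-(1-2x)(u-y)}\,dx\,dy.$$
This is the map in (5). The limiting survival function $Q_n$ of $V_j$, and of $V_j'$, therefore satisfies $\|Q_n-Q\|_\infty\le2^{-n}$.

Condition on $U_t=u$, where $|t-m_j|\le w_*$. Differences at distance at least three from $t$ are unaffected. The four neighboring ones are at most $\tfrac23|Y_t|+O_{\mathbb P}(1)$ in modulus. Thus, uniformly in $j$ and $t$,
$$\mathbb P\big(a_j=t,\ \min(V_j,V_j')>u\mid U_t=u\big)\to e^{-u}Q_n(u)^2.$$
By (11) and dominated convergence,
$$\sum_j\mathbb E\xi_j\to2\tau\int_0^\infty e^{-u}Q_n(u)^2\,du.$$

The indicators $\xi_j$ are $(2n+2)$-dependent. By (11), the bound (10) is $O(Nnw^2/\delta^2)=o(1)$. So the sum in (15) is asymptotically Poisson with the mean just computed. Letting $n\to\infty$ and $\omega\to0$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

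For both variants, we show that every uncredited change-point lies in a pending call with both arms greater than $\delta/2$. This holds initially. By Lemma 3(a), any call containing such a change-point detects.

**Re-centering.** By Lemma 3(b), the first search returns a $b$ within $K_1w$ of a change-point $r_j$ of the call. In the second search, a step $(m,k)$ with $m\lambda>K_1w+M+1$ would give $r_j$ two arms greater than $M$. By Lemma 3(a), detection occurs before such a step.

The second detection interval therefore lies within $\delta/4$ of $r_j$, and it is credited to $r_j$. This change-point is removed, and all others keep arms greater than $\delta/2$. So each change-point is credited exactly once.

**Splitting.** Take $\kappa=1-2/C$. We also maintain that every credited change-point has energy below $\kappa\zeta/2$ in any pending call that contains it. Energy cannot increase on passing to a subinterval. By Lemma 3(b), each detection is therefore credited to a new change-point $r_j$.

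If a child call contains $r_j$, one of its arms there is at most $|b-r_j|$. Its energy is below $\kappa\zeta/2$ by Lemma 3(c). Every other uncredited change-point of the call has a new arm of at least $\delta-K_1w-1>\delta/2$. Both properties are preserved, so again each change-point is credited exactly once.

For both variants, $\mathcal S_T$ holds on $\Omega$ whatever the starting points, and $\mathbb P(\Omega)\ge1-T^{-c}$. ∎
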